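\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\relint}{relint}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{claim}{Claim}

\begin{document}
\title{Unique Minimal Liftings via Ridges and Belts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a maximal lattice-free polytope in $\R^n$ has a unique minimal lifting if and only if two explicit functions agree on each of its ridges. From this we derive a characterization, in the style of the Venkov--McMullen theorem, of all polytopes with a unique minimal lifting and exactly one lattice point in the relative interior of each facet. For $n\ge3$, earlier characterizations of this class were confined to simplices and pyramids. Given the lattice points, our conditions can be checked in polynomial time in variable dimension, and they imply lattice-freeness. We list all such polytopes in $\R^3$, and all such combinatorial cubes in every dimension $n\ge3$.
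\end{abstract}

\section{Introduction}

Many cutting planes for mixed-integer programs come from the following model, in which $f\in\R^n\setminus\Z^n$ is fixed:
\begin{equation}\label{eq:model}
\begin{array}{l}
\displaystyle f+\sum_{r\in\R^n}r s_r+\sum_{r\in\R^n}r t_r\in\Z^n,\\[3mm]
s_r\in\R_+,\quad t_r\in\Z_+,\quad s\text{ and }t\text{ of finite support.}
\end{array}
\end{equation}
A convex set is \emph{lattice-free} if its interior misses $\Z^n$. A lattice-free $n$-polytope is maximal exactly when each facet has an integer point in its relative interior \cite{lo,bccz}. Take such a polytope $B$ with $f\in\intr B$, and write
\begin{equation}\label{eq:B}
B=\{x\in\R^n\mid a^i\cdot(x-f)\le1,\ i\in I\},\qquad \psi(r)=\max_{i\in I}a^i\cdot r,
\end{equation}
with one inequality for each facet $F_i$. A function $\pi\colon\R^n\to\R_+$ is a \emph{lifting} of $\psi$ if $\sum\psi(r)s_r+\sum\pi(r)t_r\ge1$ holds for all solutions of \eqref{eq:model}. The strongest cuts come from the pointwise minimal liftings. When there is only one, it is given by the formula $\pi(r)=\min_{w\in\Z^n}\psi(r+w)$, so it is useful to know when this happens.

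Let $K_i$ be the cone generated by $F_i-f$. The \emph{lifting region} is
\[
\bar R(f)=\bigcup_{i\in I}\ \bigcup_{y\in F_i\cap\Z^n}K_i\cap(y-f-K_i).
\]
Basu, Camp\^elo, Conforti, Cornu\'ejols and Zambelli \cite{bcccz} proved that $\psi$ has a unique minimal lifting if and only if $\bar R(f)+\Z^n=\R^n$. This property does not depend on $f\in\intr B$. That was shown by Basu, Cornu\'ejols and K\"oppe \cite{bck} for simplicial polytopes, by Averkov and Basu \cite{ab} for all polytopes, and by Basu and Paat \cite{bp} for a more general model. We therefore say simply that \emph{$B$ has a unique lifting}.

\subsubsection*{Our Results}

Throughout, $n\ge2$. We call $i,j\in I$ \emph{adjacent} if $F_{ij}=F_i\cap F_j$ is a ridge, that is, a face of dimension $n-2$. For every $x\in B$, including boundary points, let
\[
\psi_x(r)=\inf\{t>0\mid r\in t(B-x)\}\in[0,\infty].
\]
Put $Y_i=\Z^n\cap\relint F_i$. For $x$ in the relative interior of a ridge $F_{ij}$, define
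\begin{align*}
\sigma_i(x)&=1-\min\{\psi_x(y-x)\mid y\in Y_i\},\\
\tau_i(x)&=\min\{\psi_x(y-y')\mid y,y'\in Y_i,\ y-y'\text{ not parallel to }F_{ij}\}.
\end{align*}
Here $\min\emptyset=\infty$, and the zero vector counts as parallel. Our first result replaces the covering of $\R^n$ by a comparison between adjacent facets. It makes no assumption on the shape of $B$ or on the number of its lattice points.

\begin{theorem}\label{thm:ridge}
A maximal lattice-free polytope $B\subset\R^n$ has a unique lifting if and only if
\[
\min\{\sigma_i(x),\tau_i(x)\}=\min\{\sigma_j(x),\tau_j(x)\}
\]
for every ridge $F_{ij}$ and every $x\in\relint F_{ij}$.
\end{theorem}

The case in which each $Y_i$ is a single point has received particular attention. Extending planar results of Dey and Wolsey \cite{dw}, Basu, Cornu\'ejols and K\"oppe \cite{bck} proved that a simplex of this kind has a unique lifting exactly when it is an affine unimodular image of $\conv\{0,ne^1,\dots,ne^n\}$. Averkov and Basu \cite[Section~6]{ab} reached the same conclusion for pyramids. We treat arbitrary polytopes.

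Suppose a point $y^i\in\relint F_i$ is given for each $i$. Two indices $j,k$ adjacent to $i$ are \emph{opposite in $F_i$} if $y^i$ lies on a segment from $\relint F_{ij}$ to $\relint F_{ik}$. In that case, the set of all $m\in I$ such that $a^m$ lies in the plane through $a^i,a^j,a^k$ is called a \emph{belt}.

\begin{theorem}\label{thm:main}
Let $B\subset\R^n$ be any $n$-polytope, written as in \eqref{eq:B}, and let $y^i\in\Z^n\cap\relint F_i$ for $i\in I$. The following are equivalent.
\begin{enumerate}[(a)]
\item $B$ is maximal lattice-free, $Y_i=\{y^i\}$ for all $i$, and $B$ has a unique lifting.
\item The three conditions below hold.
\begin{itemize}
\item[\rm(C1)] The differences $y^i-y^j$ generate $\Z^n$.
\item[\rm(C2)] $\psi_x(y^i-x)=\psi_x(y^j-x)$ for every ridge $F_{ij}$ and every $x\in F_{ij}$.
\item[\rm(C3)] Every belt has three or four members.
\end{itemize}
\end{enumerate}
Given the $y^i$ and a rational facet description of $B$, statement (a) can be decided in polynomial time, even when $n$ is part of the input.
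\end{theorem}

Note that (b) does not assume that $B$ is lattice-free. If the first two assertions of (a) are known, then (C2) alone is equivalent to unique lifting. For a simplex, (C3) is automatic and (C2) says that the $y^i$ are the centroids of the facets. The theorems on simplices and pyramids follow in a few lines (Section~\ref{sec:one}). Theorem~\ref{thm:main} is an analogue of the characterization of convex translative tiles by Venkov \cite{ve} and McMullen \cite{mc}. We borrow from that theory the word ``belt'' and the method of gluing tiles around faces of codimension two.

Averkov and Basu \cite[Section~6]{ab} ask for an explicit description of the polytopes with a unique lifting, and point out that this is unsettled already for $n=3$. The next two theorems answer the question in $\R^3$ for polytopes with one lattice point in the relative interior of each facet. The answer involves two families of cubes.

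Write $e^{-j}=-e^j$, and let $\mathcal O$ be the affine lattice of integer points with odd coordinate sum. Let $s=(1,\dots,1)$, and let $s'$ be either $-s$ or $(1,\dots,1,-1)$. Put $g(x)=(1+s\cdot x)/2$ and $g'(x)=(1+s'\cdot x)/2$. For real $p,q\ge0$ define
\begin{equation}\label{eq:Q}
\begin{aligned}
T(x,x')&=1+x\cdot x'+p\,g(x)g(x')+q\,g'(x)g'(x'),\\
Q(s',p,q)&=\{x\in\R^n\mid T(e^j,x)\ge0,\ j=\pm1,\dots,\pm n\}.
\end{aligned}
\end{equation}
For $p=q=0$ this is $[-1,1]^n$.

\begin{theorem}\label{thm:cube}
Let $n\ge3$. With respect to $\mathcal O$, each $Q(s',p,q)$ is a maximal lattice-free combinatorial cube with a unique lifting and with exactly one lattice point in the relative interior of each facet. Every combinatorial cube with these properties with respect to $\Z^n$ is mapped onto some $Q(s',p,q)$ by an affine bijection that takes $\Z^n$ onto $\mathcal O$.
\end{theorem}

\begin{theorem}\label{thm:three}
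Let $B\subset\R^3$ be a maximal lattice-free polytope with $Y_i=\{y^i\}$ for all $i$. Then $B$ has a unique lifting if and only if one of the following holds.
\begin{enumerate}[(i)]
\item $B$ is combinatorially a tetrahedron, a triangular bipyramid or an octahedron, and its vertices $v$ carry weights $\mu_v>0$ with $\sum_{v\in F_i}\mu_v=1$ and $\sum_{v\in F_i}\mu_vv=y^i$ for all $i$.
\item $B$ is one of the cubes of Theorem~\ref{thm:cube}.
\end{enumerate}
Every polytope of the three types in (i), with any positive weights summing to $1$ on each facet, occurs after a suitable affine transformation.
\end{theorem}

Coproducts \cite{ab,bp} and generalized cross-polytopes \cite{bs} provide members of family (i). In $\R^3$, a coproduct of lower-dimensional maximal lattice-free polytopes is the convex hull of a segment and a triangle or quadrilateral. Such coproducts and their Hausdorff limits have at most six vertices, so they give no member of family (ii).

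Theorem~\ref{thm:ridge} is proved in Section~\ref{sec:regions}, Theorem~\ref{thm:main} in Section~\ref{sec:one}, and Theorems~\ref{thm:cube} and~\ref{thm:three} in Section~\ref{sec:class}. For $n\ge4$ we do not list all solutions of (C1)--(C3). Section~\ref{sec:examples} shows that such a list must contain polytopes attached to $E_6$ and $E_7$. It also shows that, when facets may contain several lattice points, the problem includes the description of all symmetric numerical semigroups.

\section{Lifting Regions for Arbitrary Polytopes}\label{sec:regions}

We work one dimension higher, as in the geometric approach to lifting of \cite{ccz}. The following notation applies to any $n$-polytope $B$ of the form \eqref{eq:B}. Write $\hat x=(x,1)$, and set
\[
\Lambda=\Z^n\times\{0\},\qquad X=\Z^n\times\{1\},\qquad C=\{t\hat x\mid x\in B,\ t\ge0\}.
\]
We write $u\preceq v$ if $v-u\in C$. Define linear maps on $\R^{n+1}$ by
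\[
h(x,t)=t,\qquad \phi(x,t)=x-tf,\qquad \ell_i(u)=h(u)-a^i\cdot\phi(u).
\]
Then $C=\{u\mid\ell_i(u)\ge0,\ i\in I\}$. Let $H_i=\ker\ell_i$, $C_i=C\cap H_i$ and $C_{ij}=C_i\cap C_j$. The map $\phi$ has kernel $\R\hat f$, and it is a linear isomorphism on each $H_i$. It maps the boundary of $C$ homeomorphically onto $\R^n$ and takes $C_i$ to $K_i$.

The $a^i$ are the vertices of the polar of $B-f$, and adjacent indices correspond to its edges. In particular, any three of the $\ell_i$ are linearly independent. The point $a^m$ lies in the plane through $a^i,a^j,a^k$ exactly when $\ell_m$ is a linear combination of $\ell_i,\ell_j,\ell_k$. Belts therefore do not depend on $f$.

For $u\in C$ let $I(u)=\{i\mid\ell_i(u)=0\}$. Then
\begin{equation}\label{eq:I}
I(u+v)=I(u)\cap I(v)\qquad(u,v\in C).
\end{equation}
The relative interiors of a facet $C_i$ and of a ridge $C_{ij}$ are given by $I(u)=\{i\}$ and $I(u)=\{i,j\}$. The polytope $B$ is lattice-free exactly when $I(z)\ne\emptyset$ for all $z\in X\cap C$. For $x,y\in B$, $w\in\R^n$ and $t>0$, the definition of $\psi_x$ gives
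\begin{equation}\label{eq:gauge}
t\hat x\preceq\hat y\iff t\le1-\psi_x(y-x),\qquad
t\hat x+(w,0)\in C\iff t\ge\psi_x(w).
\end{equation}

For $z\in C_i$ put
\[
S(z)=\{u\mid0\preceq u\preceq z\}=C_i\cap(z-C_i).
\]
This polytope has dimension $n$ exactly when $z\in\relint C_i$. In that case it agrees with $C_i$ near $0$ and with $z-C_i$ near $z$. Hence, for each $j$ adjacent to $i$, it has a \emph{lower facet} $G_j(z)=S(z)\cap H_j$ and an \emph{upper facet} $z-G_j(z)$. These facets are all distinct, and there are no others.

For the rest of this section $B$ is maximal lattice-free. Let $Z_i=X\cap\relint C_i$. A \emph{cell} is a set $\phi(S(z)+\lambda)$ with $z\in\bigcup_iZ_i$ and $\lambda\in\Lambda$. The cells form a locally finite family of $n$-polytopes. If a nonempty union of cells is not all of $\R^n$, then its boundary is a polyhedral set that separates $\R^n$, so it has dimension $n-1$. Consequently:
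\begin{itemize}
\item[$(*)$] The boundary of such a union contains a nonempty relatively open subset of a facet of one of its cells.
\end{itemize}

The first lemma is a geometric form of the symmetry condition of Gomory and Johnson \cite{gj}; compare \cite[Proposition~1.2]{ab}.

\begin{lemma}\label{lem:sym}
The following are equivalent: $B$ has a unique lifting; the cells cover $\R^n$; and
\begin{equation}\label{eq:sym}
\R^{n+1}=(\Lambda+\intr C)\cup(X-C).
\end{equation}
\end{lemma}

\begin{proof}
We have $\bar R(f)=\bigcup_{z\in X\cap C}\phi(S(z))$. Lower-dimensional members can be dropped from a locally finite covering by polytopes. So the first equivalence is the theorem of \cite{bcccz} quoted above.

Suppose that the cells cover $\R^n$, and let $u\in\R^{n+1}$. Then $u+\theta\hat f\in S(z)+\lambda$ for some $\theta\in\R$, $z\in X\cap C$ and $\lambda\in\Lambda$. If $\theta<0$, then $u\in\lambda+\intr C$. If $\theta\ge0$, then $u\preceq z+\lambda$. This proves \eqref{eq:sym}.

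Conversely, assume \eqref{eq:sym} and let $r\in\R^n$. The line $\phi^{-1}(r)$ meets the closed set $\Lambda+C$, on which $h\ge0$. Let $u$ minimize $h$ on the intersection. Then $u\notin\Lambda+\intr C$, so $\lambda\preceq u\preceq z$ for some $\lambda\in\Lambda$ and $z\in X$. Thus $u\in S(z-\lambda)+\lambda$, and $r\in\bar R(f)+\Z^n$.
\end{proof}

For $x$ in the relative interior of a ridge $F_{ij}$, let
\[
\tau(x)=\min\{\psi_x(w)\mid w\in\Z^n\text{ not parallel to }F_{ij}\}.
\]
This minimum is positive, finite and attained, because $B$ is bounded and full-dimensional. Clearly $\tau(x)\le\tau_i(x)$.

\begin{lemma}\label{lem:tau}
Let $x\in\relint F_{ij}$, let $0<t<\sigma_i(x)$, and put $u=t\hat x$. There is $z\in Z_i$ with $u\preceq z$ and $I(z-u)=\{i\}$. If moreover $t>\tau(x)$, then $\phi(u)$ is an interior point of a cell and $\tau_i(x)=\tau(x)$. Consequently, for all $x\in\relint F_{ij}$,
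\begin{equation}\label{eq:min}
\min\{\sigma_i(x),\tau_i(x)\}=\min\{\sigma_i(x),\tau(x)\}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:gauge} there is $z\in Z_i$ with $\sigma_i(x)\hat x\preceq z$. Then $z-u$ is a point of $C$ plus a positive multiple of $\hat x$, so $I(z-u)\subseteq\{i,j\}$. Since $\ell_i(z-u)=0$ and $\ell_j(z-u)=\ell_j(z)>0$, we get $I(z-u)=\{i\}$.

Now let $t>\tau(x)$, let $w$ attain $\tau(x)$, and put $\lambda=(w,0)$. In the same way, $u+\lambda\in C$ and $I(u+\lambda)\subseteq\{i,j\}$. The inclusion is proper because $w$ is not parallel to $F_{ij}$. The point $z+\lambda=(z-u)+(u+\lambda)$ lies in $X\cap C$, so $I(z+\lambda)\neq\emptyset$. By \eqref{eq:I}, this forces $I(u+\lambda)=\{i\}$ and $z+\lambda\in Z_i$. Hence $u+\lambda\in\relint S(z+\lambda)$, and $\phi(u)$ is interior to a cell. Also, $w$ is a difference of two points of $Y_i$, so $\tau_i(x)=\tau(x)$.

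This proves \eqref{eq:min} when $\tau(x)<\sigma_i(x)$. Otherwise both sides equal $\sigma_i(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Suppose that $B$ has a unique lifting, and let $x\in\relint F_{ij}$. By \eqref{eq:min} and the symmetry between $i$ and $j$, it suffices to show $\sigma_i(x)\ge\tau(x)$.

Let $0<t<\tau(x)$ and $u=t\hat x$. Take $v\in\relint C_i$ close to $u$. The cones $\lambda+C$, $\lambda\in\Lambda$, are closed and form a locally finite family, so each one that contains $v$ also contains $u$. If $u\in(w,0)+C$, then $\psi_x(-w)\le t<\tau(x)$. Thus $w$ is parallel to $F_{ij}$, and $\ell_i(v-(w,0))=0$. It follows that $v\notin\Lambda+\intr C$. By \eqref{eq:sym}, $v\preceq z$ for some $z\in X$, and $z\in Z_i$ by \eqref{eq:I} and lattice-freeness. As $Z_i$ is finite, letting $v\to u$ gives $u\preceq z$ for some $z\in Z_i$. Hence $t\le\sigma_i(x)$.

For the converse, assume the stated equalities, and suppose that the union $U$ of all cells is not $\R^n$. The map $r\mapsto-f-r$ permutes the cells and exchanges upper and lower facets. By $(*)$, the boundary of $U$ therefore contains a nonempty relatively open subset of $\phi(G_j(z))$, for some $z\in Z_i$ and some $j$ adjacent to $i$. Choose $u=t\hat x\in\relint G_j(z)$ with $\phi(u)$ in this subset. Then $x\in\relint F_{ij}$ and $0<t<\sigma_i(x)$. By varying $t$ we may assume $t\ne\tau(x)$.

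Lemma~\ref{lem:tau} excludes $t>\tau(x)$. So $t<\tau(x)$, and the hypothesis together with \eqref{eq:min} gives $t<\sigma_j(x)$. By Lemma~\ref{lem:tau}, there is $z'\in Z_j$ with $z'-u\in\relint C_j$. Near $u$, the set $S(z)\cup S(z')$ then agrees with $C_i\cup C_j$, which is a neighborhood of $u$ in the boundary of $C$. Hence $\phi(u)\in\intr U$, a contradiction. Lemma~\ref{lem:sym} completes the proof.
\end{proof}

\section{Polytopes with one lattice point in the relative interior of each facet}\label{sec:one}

This section is devoted to Theorem~\ref{thm:main}. Let $B$ and the $y^i$ be as in its statement; we no longer assume that $B$ is lattice-free. Put $z_i=(y^i,1)$ and $S_i=S(z_i)$. By \eqref{eq:gauge}, condition (C2) says that
\begin{equation}\label{eq:G}
G_j(z_i)=G_i(z_j)\qquad\text{for all adjacent }i,j.
\end{equation}
Both sides are full-dimensional polytopes in $C_{ij}$, so it is enough to require (C2) for $x\in\relint F_{ij}$. When \eqref{eq:G} holds, we denote this polytope by $G_{ij}$.

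We first show that a belt is traced out by successive chords through the points $y^i$.

\begin{lemma}\label{lem:belt}
Assume (C2), and let $j,k$ be opposite in $F_i$. Write $z_i=u_{-1}+u_0$ with $u_{-1}\in\relint C_{ik}$ and $u_0\in\relint C_{ij}$, and put $(i_{-1},i_0,i_1)=(k,i,j)$. These data extend to sequences $i_t\in I$ and $u_t\in C$, $t\in\Z$, such that
\begin{equation}\label{eq:walk}
z_{i_t}=u_{t-1}+u_t,\qquad I(u_t)=\{i_t,i_{t+1}\}.
\end{equation}
The points $a^m$, for $m$ in the belt of $i,j,k$, are the vertices of a convex polygon, and $(i_t)$ runs around it cyclically. Two members of the belt are adjacent exactly when they are consecutive on the polygon. If the belt has four members, then
\begin{equation}\label{eq:par}
z_{i_0}+z_{i_2}=z_{i_1}+z_{i_3}.
\end{equation}
\end{lemma}

\begin{proof}
The point $u_0$ lies on exactly two facets of $S_i$, namely lower facet $j$ and upper facet $k$. It is therefore in the relative interior of an $(n-2)$-face $E$ of $S_i$. This face is a facet of $G_{ij}$, hence also an $(n-2)$-face of $S_j$. So $u_0$ lies on exactly two facets of $S_j$. As $I(u_0)=\{i,j\}$, the only lower one is $G_{ij}$. The other is an upper facet, say with index $l$. Thus $u_1=z_j-u_0$ lies in $\relint C_{jl}$. Moreover $l\ne i$, since $\ell_i(u_1)=\ell_i(z_j)>0$.

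The form $\ell_l$ is constant on $E$, and the direction space of $E$ is $H_i\cap H_j\cap H_k$. Hence $\ell_l$ is a linear combination of $\ell_i,\ell_j,\ell_k$. So $i,l$ are opposite in $F_j$ and determine the same belt. Put $i_2=l$. Repeating this step in both directions gives \eqref{eq:walk}, with $i_{t+1}\ne i_{t-1}$ for all $t$.

Intersect the polar polytope with the plane through $a^i,a^j,a^k$. Every member of the belt gives a vertex of this polygon, and every adjacent pair of members gives an edge. The sequence $(a^{i_t})$ moves along edges and never turns back, so it traverses the whole boundary. This proves the assertions about the polygon.

Finally, $u_{t+2}-u_t=z_{i_{t+2}}-z_{i_{t+1}}$. For a belt with four members we get $u_{4t}=u_0+t(z_{i_0}+z_{i_2}-z_{i_1}-z_{i_3})$. All these points lie in the bounded set $S_i$, so \eqref{eq:par} follows.
\end{proof}

In this section, cell $(i,\lambda)$ means $\phi(S_i+\lambda)$, and $i$ is its \emph{type}. Under (C2) the facets of the cells are paired. Cell $(i,\lambda)$ shares its lower facet $j$ with cell $(j,\lambda)$, and its upper facet $j$ with cell $(j,\lambda+z_i-z_j)$. Paired facets already coincide in $\R^{n+1}$, before $\phi$ is applied. The two cells lie on opposite sides of their common facet, because $K_i$ and $K_j$ do.

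\begin{lemma}\label{lem:tile}
If (C1)--(C3) hold, then the cells $(i,\lambda)$, $i\in I$, $\lambda\in\Lambda$, cover $\R^n$ and have pairwise disjoint interiors.
\end{lemma}

\begin{proof}
An $(n-2)$-face of a cell lies in two of its facets. By crossing paired facets that contain this face, we obtain a finite cycle of cells. Their dihedral angles at the face add up to a positive multiple of $2\pi$.

\begin{claim}
The sum of these angles is $2\pi$.
\end{claim}

Suppose that both facets are lower facets of $(i,\lambda)$. Then the cycle consists of the cells $(m,\lambda)$ for which $C_m$ contains a fixed $(n-2)$-face of $C$. Their angles are those of the cones $K_m$, which tile $\R^n$, so the claim holds. The case of two upper facets follows by the symmetry $r\mapsto-f-r$.

In the remaining case the face lies in lower facet $j$ and upper facet $k$ of $(i,\lambda)$. Let $\phi(u_0+\lambda)$, with $u_0\in S_i$, be a point of its relative interior. Then Lemma~\ref{lem:belt} applies with $u_{-1}=z_i-u_0$. By \eqref{eq:walk}, the cycle crosses lower and upper facets alternately, and its cells are
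\[
(i_0,\lambda),\quad(i_1,\lambda),\quad(i_2,\lambda+z_{i_1}-z_{i_2}),\quad(i_3,\lambda+z_{i_1}-z_{i_2}),\quad\dots
\]
If the belt has four members, the cycle closes after four steps by \eqref{eq:par}. Four angles smaller than $\pi$ have a sum smaller than $4\pi$, so the sum is $2\pi$.

If the belt has three members, the cycle closes after six steps, because $(z_j-z_k)+(z_i-z_j)+(z_k-z_i)=0$. On $H_i$ we have $\ell_m=(a^i-a^m)\cdot\phi$. So the tangent cone of the first cell at the face is
\[
\{r\mid a^j\cdot r\le a^i\cdot r\le a^k\cdot r\}.
\]
The six cells give the six orderings of $i,j,k$ in this formula, and these cones tile $\R^n$. The claim is proved.

\medskip
Let $N$ be the union of all faces of cells of dimension at most $n-3$. Remove $N$ from each cell, take the disjoint union of the resulting sets, and identify paired facets. This gives a space $W$ with a natural map to $\R^n\setminus N$. For $r\notin N$, take a ball around $r$ that meets only those faces of cells that contain $r$. The preimage of the ball is a disjoint union of pieces, each coming from one cell, from two paired cells, or from a cycle as above. By the claim, every piece maps homeomorphically onto the ball. Thus $W\to\R^n\setminus N$ is a covering map.

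The space $W$ is connected. Indeed, the cells with a given $\lambda$ are linked through lower facets. Crossing upper facets changes $\lambda$ by the vectors $z_i-z_j$ with $i,j$ adjacent, and these generate $\Lambda$ by (C1). The space $\R^n\setminus N$ is simply connected, since $N$ is a locally finite union of polytopes of codimension at least three. Hence the covering has exactly one sheet, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a). All $\tau_i$ are infinite, so Theorem~\ref{thm:ridge} gives (C2).

For (C3), apply Lemma~\ref{lem:belt} to a belt. The point
\[
z_{i_1}+z_{i_{-1}}-z_{i_0}=u_1+u_{-2}
\]
belongs to $X\cap C$. Since $B$ is lattice-free, \eqref{eq:I} shows that $\{i_1,i_2\}$ meets $\{i_{-2},i_{-1}\}$. This is impossible on a cycle of length five or more.

For (C1), we first check that distinct cells have disjoint interiors; this observation goes back to \cite{bck} and \cite[Lemma~3.2]{ab}. If two cells overlap, then after possibly exchanging them we have $u=v+\lambda+\theta\hat f$ with $u\in\relint S_i$, $v\in\relint S_j$ and $\theta\ge0$, where $\lambda$ is the difference of their translation vectors. Then
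\[
z_i-\lambda=(z_i-u)+v+\theta\hat f\in X\cap C.
\]
Lattice-freeness and \eqref{eq:I} force $\theta=0$, $i=j$ and $z_i-\lambda\in\relint C_i$. Hence $\lambda=0$, and the two cells are the same.

Now let $\Lambda'$ be the group generated by the $z_i-z_j$. The family of cells $(i,\lambda)$ with $\lambda\in\Lambda'$ is closed under pairing, so it covers $\R^n$ by $(*)$. There is no room for any other cell. Thus $\Lambda'=\Lambda$, which is (C1).

\medskip
Assume (b). By Lemma~\ref{lem:tile} the cells tile $\R^n$. Let $z\in X$, fix $i\in I$, and put $\lambda=z-z_i$. Choose $u\in\relint S_i$ close to $0$ and $u'\in\relint(S_i+\lambda)$ close to $z$, such that the segment from $\phi(u)$ to $\phi(u')$ avoids all $(n-2)$-faces of cells. The segment passes from each cell to a paired cell. It therefore lifts to a polygonal path from $u$ to $u'$, whose piece over a cell of type $m$ is parallel to $H_m$. With $r=\phi(u'-u)$, this gives
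\begin{equation}\label{eq:height}
h(u'-u)=\sum_{m\in I}\theta_m\,a^m\cdot r\le\psi(r),
\end{equation}
where $\theta_m$ is the fraction of the segment that lies in cells of type $m$. Letting $u\to0$ and $u'\to z=\hat y$, we obtain $\psi(y-f)\ge1$. So $B$ is lattice-free. It is maximal because every facet has an integer point in its relative interior.

Suppose in addition that $z\in\relint C_i$. Then $\lambda\in H_i$, and $u'-u\in\relint C_i$ when $u$ and $u'$ are close enough to $0$ and $z$. Thus $h(u'-u)=a^i\cdot r>a^m\cdot r$ for all $m\ne i$. By \eqref{eq:height}, the segment meets only cells of type $i$. Paired cells have different types, so the segment stays in one cell, and $\lambda=0$. Hence $Y_i=\{y^i\}$. Since the cells cover $\R^n$, Lemma~\ref{lem:sym} gives (a).

\medskip
It remains to test (b) efficiently. Adjacency of two facets, and opposition of two indices in a facet, are feasibility questions for linear systems with strict inequalities. Each belt is then found by linear algebra. Equation \eqref{eq:G} compares two polytopes given by $O(|I|)$ inequalities, which takes $O(|I|)$ linear programs. Condition (C1) is a Hermite normal form computation.
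\end{proof}

We now recover the earlier results. Let $B$ be a simplex satisfying (a). For a vertex $v$, the number $1-\psi_v(y-v)$ is the barycentric coordinate of $y$ at $v$. By (C2), it has the same value $\mu_v$ for all $y^i$ with $v\in F_i$. Any $n$ of the $n+1$ numbers $\mu_v$ add up to $1$, so the $y^i$ are the centroids of the facets. By (C1), an affine map of $B$ onto $\conv\{0,ne^1,\dots,ne^n\}$ is unimodular. This is the theorem of \cite{bck}, obtained without the Minkowski--Haj\'os theorem.

Next let $B$ be a pyramid satisfying (a), with base $F_0$ and apex $v$. Let $i,j\ne0$ be adjacent. Since $C_i=C_{i0}+C_{ij}$, the indices $0,j$ are opposite in $F_i$. They are also adjacent, so their belt has three members, and \eqref{eq:walk} gives $\ell_j(z_0)=\ell_j(z_i)$. Write $z_i=u+\mu\hat v$ with $u\in C_{i0}$ and $\mu>0$. By \eqref{eq:G}, $z_0-u$ is a point of $C_0\setminus H_i$. It lies in $H_j$ for every $j\neq 0$ adjacent to $i$, so $C_0=C_{i0}+\R_+(z_0-u)$. Thus $F_0$ is a pyramid over each of its facets, and $B$ is a simplex, as shown in \cite{ab}.

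\section{Cubes and Three-Dimensional Polytopes}\label{sec:class}

\subsection{Proof of Theorem~\ref{thm:cube}}

Label the facets of a combinatorial cube by $\pm1,\dots,\pm n$, so that $i,j$ are adjacent exactly when $j\ne\pm i$. Suppose that the cube satisfies (a) of Theorem~\ref{thm:main}.

For $j\ne\pm i$ we have $C_i=C_{ij}+C_{i,-j}$. Taking relative interiors shows that $j,-j$ are opposite in $F_i$. They are not adjacent, so by (C3) and Lemma~\ref{lem:belt} their belt is $i,j,-i,-j$. By \eqref{eq:par}, $y^j+y^{-j}$ does not depend on $j$. Using (C1), we may change affine coordinates so that $y^j=e^j$ and the lattice is $\mathcal O$.

Any two of the segments $[a^j,a^{-j}]$ cross, being the diagonals of a convex quadrilateral. As $n\ge3$, they do not all lie in a plane, so they have a common point. After multiplying the $\ell_j$ by positive constants, we obtain a linear form $c$ such that
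\begin{equation}\label{eq:c}
\ell_j+\ell_{-j}=c\ \text{ for all }j,\qquad c,\ell_1,\dots,\ell_n\text{ are coordinates on }\R^{n+1}.
\end{equation}
For $j\ne\pm i$ put $T_{ij}=\ell_{-j}(z_i)>0$. Then $T_{ij}+T_{i,-j}=c(z_i)$.

\begin{claim}\label{cl:twice}
Under \eqref{eq:c}, condition (C2) holds if and only if $T_{ij}=T_{ji}$ for all $j\ne\pm i$, and the minimum of $T_{ij},T_{ik},T_{jk}$ is attained at least twice whenever $|i|,|j|,|k|$ are distinct.
\end{claim}

\begin{proof}
The polytope $G_j(z_i)$ is given by
\[
\ell_i=\ell_j=0,\qquad 0\le c\le T_{ij},\qquad 0\le\ell_{-k}\le T_{ik}\quad(k\ne\pm i,\pm j).
\]
Since $T_{ij}\le T_{ik}+T_{i,-k}$ for all such $k$, the maximum of $c$ on it is $T_{ij}$, and the maximum of $\ell_{-k}$ is $\min\{T_{ij},T_{ik}\}$. These maxima determine the polytope. So \eqref{eq:G} says that $T_{ij}=T_{ji}$ and $\min\{T_{ij},T_{ik}\}=\min\{T_{ij},T_{jk}\}$ for all such indices.
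\end{proof}

Scale all the forms by a common factor so that $\min T_{ij}=1$, and put $U_{ij}=T_{ij}-1$. The sum $D_i=U_{ij}+U_{i,-j}$ does not depend on $j$. Consider the graph on $\pm1,\dots,\pm n$ whose edges are the pairs $ij$ with $j\neq\pm i$ and $U_{ij}>0$. It has two properties.
\begin{enumerate}
\item[(P1)] If $ij$ and $ik$ are edges and $k\ne\pm j$, then $jk$ is an edge. This follows from Claim~\ref{cl:twice} when the minimum of $U_{ij},U_{ik},U_{jk}$ is considered.
\item[(P2)] If $i$ is not isolated, then it is joined to $j$ or to $-j$ for every $j\ne\pm i$, because $D_i>0$.
\end{enumerate}
If there is no edge, put $p=q=0$. Otherwise let $K$ be a component with an edge. By (P2), $K$ meets every pair $\{j,-j\}$.

Any two elements of $K$ with different absolute values are joined. If not, (P1) shows that a shortest path between them has the form $i,k,-i,-k$. By (P2), $i$ has a neighbor $m\ne\pm i,\pm k$. By (P1), $m$ is joined successively to $k$, $-i$ and $-k$. Then (P1) joins $i$ to $-k$, a contradiction.

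Since some $U_{ij}$ vanishes, there is $i\in K$ with $-i\notin K$. If $K$ contained two full pairs $\pm j$ and $\pm k$, we would have
\[
U_{ij}=D_j=U_{jk}+U_{j,-k}>U_{jk},
\]
and likewise $U_{ik}>U_{jk}$, contrary to Claim~\ref{cl:twice}. After a signed permutation of the coordinates, two cases remain.
\begin{itemize}
\item $K=\{1,\dots,n\}$. Then $U_{ij}=D_i=D_j$ on $K$, so $U$ has a constant value $p$ there. By (P2), the only other possible component with an edge is $-K$. There $U$ has a constant value $q\ge0$. Put $s'=-s$.
\item $K=\{1,\dots,n-1,n,-n\}$. By (P2), no other component has an edge. Put $p=D_n$ and $q=D_{-n}$. For distinct $i,j\in\{1,\dots,n-1\}$ we get $U_{in}=p$, $U_{i,-n}=q$ and $U_{ij}=D_i=p+q$. Put $s'=(1,\dots,1,-1)$.
\end{itemize}
In every case $T_{ij}=T(e^i,e^j)$, with $T$ as in \eqref{eq:Q}. The affine functions $\ell_{-j}(\hat x)$ and $T(e^j,x)$ thus agree at all $e^i$ with $i\ne\pm j$. Both vanish at $e^{-j}$, so they are equal. Hence the cube is $Q(s',p,q)$.

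\medskip
Conversely, consider $Q=Q(s',p,q)$. We first show that it is bounded. Write $r_{-j}=-r_j$ for any vector $r$, and let $[\,\cdot\,]$ be the indicator of a condition. A recession direction $r$ satisfies
\[
r_j+\tfrac p2\,[s_j=1]\,s\cdot r+\tfrac q2\,[s'_j=1]\,s'\cdot r\ge0,\qquad j=\pm1,\dots,\pm n.
\]
If $s\cdot r>0\ge s'\cdot r$, then $r_j\ge0$ whenever $s_j=-1$. This gives $s\cdot r\le0$, a contradiction. The same holds with $s$ and $s'$ exchanged. If both products are positive, then $r_j\ge0$ whenever $s_j=s'_j=-1$. This gives $(s+s')\cdot r\le0$, again a contradiction. So both products are nonpositive. Then $r_j\ge0$ for all signed $j$, and $r=0$.

The function $T$ homogenizes to a positive definite bilinear form on $\R^{n+1}$. Hence the forms defined by $\ell_j(\hat x)=T(e^{-j},x)$ span the dual space, and they satisfy \eqref{eq:c}. The cone they define is therefore a cone over a cube, and its bounded section $Q$ is a combinatorial cube. We have $\ell_j(e^j,1)=0$ and $\ell_k(e^j,1)\ge1$ for $k\ne j$, so $e^j\in\relint F_j$.

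The points $e^j$ generate $\mathcal O$ affinely, which is (C1). The numbers $T(e^i,e^j)-1$ are the $U_{ij}$ of the two cases above. On each triple they are all equal, or two of them vanish, or they are $(p,p,p+q)$ or $(q,q,p+q)$. So Claim~\ref{cl:twice} gives (C2). By \eqref{eq:c}, any five of the $\ell_j$ have rank at least four, which gives (C3). Theorem~\ref{thm:main} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:three}}

Suppose first that $B$ is simplicial, and write $z_i=\sum_{v\in F_i}\mu_{iv}\hat v$. Then
\[
G_j(z_i)=\Bigl\{\sum_{v\in F_{ij}}t_v\hat v\ \Big|\ 0\le t_v\le\mu_{iv}\Bigr\}.
\]
So (C2) says that $\mu_{iv}=\mu_v$ does not depend on $i$. In particular, (i) implies unique lifting by Theorem~\ref{thm:ridge}.

Any two edges of a triangular facet are opposite in it, and they meet in a vertex. Their belt consists of all facets through that vertex. So (C3) says that every vertex has degree at most four. A simplicial $3$-polytope with $\nu$ vertices has $3\nu-6$ edges, so (C3) forces $\nu\le6$, with all degrees equal to four if $\nu=6$. This leaves exactly the three types in (i).

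For the last assertion of the theorem, take a weighted polytope of one of these types, and define $y^i=\sum_{v\in F_i}\mu_vv$. The vertices split into classes of sizes $(4)$, $(3,2)$ or $(2,2,2)$, and the facets are obtained by omitting one vertex from each class. Thus $\mu_v$ is constant on each class. The $y^i-y^j$ generate the same group as the vectors $\mu_v(v-v')$ with $v,v'$ in a common class, and this group has three generators. They span $\R^3$: otherwise a nonzero linear function would be constant on each class, and some facet would contain a whole class. Hence the $y^i$ generate an affine lattice. After mapping it onto $\Z^3$, conditions (C1)--(C3) hold, and Theorem~\ref{thm:main} applies.

In view of Theorem~\ref{thm:cube}, it remains to show that a nonsimplicial $B$ with a unique lifting is a combinatorial cube. Let $\Gamma$ be the adjacency graph on $I$. It is the graph of the polar polytope, so it is planar and $3$-connected.

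\begin{claim}\label{cl:twin}
If $F_i$ has at least four edges, then some $l\ne i$ has the same neighbors in $\Gamma$ as $i$. Moreover, there is a belt $i,j,l,k$ with $F_{ij}\cap F_{ik}=\emptyset$.
\end{claim}

\begin{proof}
Consider the graph formed by the opposite pairs of $F_i$. It has no isolated vertex, as one sees by drawing the line through $y^i$ and a generic point of an edge. It is not a star, since a line through $y^i$ that is nearly parallel to a given edge misses that edge. As it has at least four vertices, it contains two disjoint pairs $\{j,k\}$ and $\{j',k'\}$.

The corresponding chords cross at $y^i$, so these pairs interlace around $F_i$. In particular $F_{ij}\cap F_{ik}=\emptyset$. The two belts are cycles of $\Gamma$ that cross at $i$, so they have another common vertex $l$. By Lemma~\ref{lem:belt}, each belt contains only two neighbors of $i$. Hence $l\notin\{j,k,j',k'\}$, and by (C3) it is the fourth member of both belts.

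Any further neighbor $m$ of $i$ belongs to an opposite pair that is disjoint from $\{j,k\}$ or from $\{j',k'\}$. By the same argument, its belt has fourth member $l$, so $m$ is adjacent to $l$. Thus every neighbor of $i$ is a neighbor of $l$. By \eqref{eq:walk}, the pairs $\{j,k\}$ and $\{j',k'\}$ are also opposite in $F_l$, so the roles of $i$ and $l$ can be exchanged.
\end{proof}

Take $i,j,l,k$ as in the claim. Let $m_1,\dots,m_d$ be the common neighbors of $i$ and $l$ in cyclic order, with indices modulo $d$. Any other vertex of $\Gamma$ would lie inside a region bounded by a cycle $i,m_t,l,m_{t+1}$. It would be separated from $i$ by $\{m_t,m_{t+1}\}$, contrary to $3$-connectivity. So there is no other vertex, and $m_t$ can be adjacent only to $i$, $l$ and $m_{t\pm1}$.

If $F_j$ were a triangle, then $F_i,F_j,F_l$ would share a vertex. That vertex would lie in $F_k$, since $\ell_k$ is a linear combination of $\ell_i,\ell_j,\ell_l$. This contradicts $F_{ij}\cap F_{ik}=\emptyset$. So $j=m_t$ has all four possible neighbors. By Claim~\ref{cl:twin}, another vertex has the same four neighbors, and it must be one of the $m_{t'}$. This forces $d=4$, with all edges of the cycle $m_1,\dots,m_4$ present. Hence $\Gamma$ is the graph of the octahedron, and $B$ is a combinatorial cube.\qed

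\section{Examples from Root Systems and Numerical Semigroups}\label{sec:examples}

The standard simplex and the cube $[-1,1]^n$ belong to a common family. We use standard facts on root systems from \cite{bo}. Take a root system of type $A_n$, $D_n$, $E_6$ or $E_7$ in $\R^n$, with roots of squared length $2$ and root lattice $L$. Let $\omega\ne0$ be a minuscule weight, which means that $\omega\cdot\alpha\in\{0,\pm1\}$ for every root $\alpha$. Let $Y\subset\omega+L$ be its orbit under the Weyl group.

\begin{prop}
With respect to $\omega+L$, the polytope $B=\{x\mid y\cdot x\le\omega\cdot\omega,\ y\in Y\}$ is maximal lattice-free and has a unique lifting. The only lattice point in the relative interior of the facet with normal $y$ is $y$.
\end{prop}

\begin{proof}
The orbit spans $\R^n$ and has sum zero, so $B$ is bounded. It lies on a sphere centered at $0$, so each $y$ is in the relative interior of its own facet.

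On a Weyl chamber, $y\cdot x$ is maximized by the orbit point in the closure of that chamber. So each chamber lies in the cone over a single facet, and each ridge lies in a hyperplane $\alpha^\perp$ for some root $\alpha$. The reflection in $\alpha^\perp$ preserves $B$, fixes the ridge pointwise, and exchanges the points $y,y'$ of its two facets. This gives (C2). It also shows that $y-y'=(y\cdot\alpha)\alpha$ is a root. All roots are conjugate under the Weyl group, so (C1) follows.

By Lemma~\ref{lem:belt} with $f=0$, the points of $Y$ in a belt form a convex polygon whose sides are roots. Let $y',y,y''$ be consecutive vertices, and put $\alpha=y-y'$. Then $y\cdot\alpha=1\ge y''\cdot\alpha$, so the angle at $y$ is at most $\pi/2$. A convex polygon without obtuse angles has at most four vertices, which gives (C3). Now apply Theorem~\ref{thm:main}.
\end{proof}

This yields polytopes with $\binom{n+1}{k}$ facets in type $A_n$, for $1\le k\le n$, and with $2n$ or $2^{n-1}$ facets in type $D_n$. The exceptional types give a $6$-polytope with $27$ facets and a $7$-polytope with $56$ facets.

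Finally we allow several lattice points in a facet. Let $d=(d_0,\dots,d_n)$ be a vector of positive integers with greatest common divisor $1$. Let $M=\{d\cdot x\mid x\in\Z_+^{n+1}\}$, and let $\gamma$ be the largest integer outside $M$. The semigroup $M$ is \emph{symmetric} if every integer $m$ satisfies $m\in M$ or $\gamma-m\in M$. With $\mathbf 1$ the all-ones vector, put
\[
\Delta=\{x\in\R^{n+1}_+\mid d\cdot x=\gamma+d\cdot\mathbf 1\}.
\]
This simplex is maximal lattice-free with respect to the integer points of its affine hull, because $\gamma\notin M$ and $\gamma+d_i\in M$ for all $i$. This link with the Frobenius problem is due to Scarf and Shallcross \cite{ss}.

\begin{prop}
The simplex $\Delta$ has a unique lifting if and only if $M$ is symmetric.
\end{prop}

\begin{proof}
After a linear change of coordinates, $C=\R^{n+1}_+$, the group $\Lambda$ is the integer kernel of $d$, and $X$ is the set of integer points in the affine hull of $\Delta$. For $u\in\R^{n+1}$ put $m=d\cdot(\lceil u\rceil-\mathbf 1)$; every integer arises in this way.

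We have $u\in\Lambda+\intr C$ exactly when $\lambda\le\lceil u\rceil-\mathbf 1$ for some $\lambda\in\Lambda$, that is, when $m\in M$. We have $u\in X-C$ exactly when $\lceil u\rceil\le z$ for some $z\in X$, that is, when $\gamma-m\in M$. The result follows from Lemma~\ref{lem:sym}.
\end{proof}

\end{document}
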